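# An Exact Criterion for Global Convergence of Log-Linear Policy Gradient on Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient finds an optimal policy of every finite Markov decision process (MDP) when the policy is stored as a table. We determine, up to a set of measure zero, the feature maps for which this guarantee extends to log-linear policies. They are the full-rank features on which the maximum margin classifier equals the minimum norm interpolator for every assignment of label sets to states. The criterion can be checked in polynomial time, and the guarantee requires no assumption on rewards or transitions. With $n$ states, $A$ actions and Gaussian state features, it holds above a sharp dimension threshold $(2/\pi)n^2(A-1)^2$. We also show that orthogonal state features are the only ones that work for every number of actions, even when training starts from the uniform policy.

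## 1 Introduction

Policy gradient methods maximize a non-concave objective, yet they often find good policies. The basic theoretical explanation is due to Agarwal et al. [1]. With a tabular softmax policy and a start distribution of full support, gradient ascent converges to the optimal value on every finite MDP, from every initialization. Mei et al. [11] added an $O(1/k)$ rate.

Practical policies share parameters between states, and the simplest model of sharing is the log-linear policy. For this class, the guarantees of [1] concern natural policy gradient, and recent results of Chen et al. [4] use entropy regularization. Much less is known about the unmodified algorithm. Mei et al. [10] and Lin et al. [9] ask which features make it globally convergent. They give sufficient conditions for bandits, that is, for a single state, in terms of the ordering of the rewards. Lin et al. also show that zero approximation error is not enough. To our knowledge, it has remained open which features preserve the tabular theorem for MDPs.

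We answer this question with an idea from the study of benign overfitting. Cao, Gu and Belkin [3] analyze the maximum margin classifier by showing that it equals the minimum norm interpolator. Their proof uses the polarization identity, and sees the labels only through their magnitudes. For centered data it therefore covers all $2^n$ labelings at once. It requires dimension of order $n^2$, whereas $2n\log n$ suffices for one fixed labeling of Gaussian data [2]. We show that the simultaneous form of the equivalence is exactly what policy gradient needs. Our contributions are the following.

- We prove that if the equivalence holds strictly for all labelings, then policy gradient converges to the optimal value at rate $O(1/k)$, on every MDP and from every initialization. The condition defines an open set of features that contains the tabular ones. Ties between actions are allowed.
- We prove a matching converse. For almost every feature map that violates the condition, we construct an MDP on which policy gradient converges to a suboptimal value.
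- For policies with one weight vector per action, the criterion becomes diagonal dominance, by a factor $A-1$, of the inverse Gram matrix of the states. For example, adding a shared bias to the tabular policy destroys the guarantee with three states and three actions. With enough actions, any correlation between two states causes failure from the uniform policy.
- We find sharp dimension thresholds for two Gaussian feature models, and a spectral sufficient condition for anisotropic sub-Gaussian features.

**Additional Related Work.** The equivalence of margin maximization and interpolation was found by Muthukumar et al. [13], characterized by Hsu et al. [7], and extended to several classes by Wang et al. [18]. Diagonal dominance of an inverse Gram matrix also appears in the study of Lasso paths [6].

Tarzanagh et al. [16] relate the limits of gradient descent on softmax attention to a support vector machine. They conjecture that over-parameterization removes spurious limits by making tokens support vectors, and this is the closest precedent for our criterion. Vasudeva et al. [17] prove global convergence for nearly orthogonal tokens with equal non-optimal scores. These models have no state transitions and select one token per input. In an MDP, action values change during training, and the criterion must cover sets of actions.

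Our convergence proof uses a scaling limit of the kind used for queueing networks [5]. Our converse uses trajectories of the form $w\log k+O(1)$, familiar from logistic regression [14].

## 2 Problem Setting and Notation

**Notations.** There are $n$ states and $A\ge2$ actions. A vector $y\in\mathbb R^{nA}$ has entries $y_{sa}$ and blocks $y_s\in\mathbb R^A$, and $\operatorname{osc}(y_s)=\max_a y_{sa}-\min_a y_{sa}$. Let $H$ be the subspace of vectors whose blocks each sum to zero, and let $\Pi$ be the orthogonal projection onto $H$. We write $e_i$ for standard basis vectors and $\mathbf 1_B$ for the indicator vector of a set $B$.

**Log-Linear Policy Gradient.** Fix a discount factor $\gamma\in(0,1)$. An MDP consists of rewards $r(s,a)\in[0,1]$, transition probabilities $P(\cdot|s,a)$, and a start distribution $\mu$ with positive entries. A policy $\pi$ has value function $V^\pi$, and $V^*$ is the optimal value function. The advantage and the occupancy are

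$$D^\pi(s,a)=r(s,a)+\gamma\sum_jP(j|s,a)V^\pi(j)-V^\pi(s),\qquad \nu^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s).$$

Note that $\mu(s)\le\nu^\pi(s)\le1/(1-\gamma)$.

Let $\Phi$ be a matrix whose rows are the features $\phi_{sa}$. The logits are $z=\Phi\theta$, and the policy is $\pi_\theta(a|s)\propto e^{z_{sa}}$. By the policy gradient theorem [15], gradient ascent on $J(\theta)=\sum_s\mu(s)V^{\pi_\theta}(s)$ is

$$\theta_{k+1}=\theta_k+\eta\,\Phi^\top g_k,\qquad g_{k,sa}=\nu^{\pi_k}(s)\,\pi_k(a|s)\,D^{\pi_k}(s,a),\tag{1}$$

where $\pi_k=\pi_{\theta_k}$ and $g_k\in H$. The objective is $8/(1-\gamma)^3$-smooth in the logits [11, Lemma 7], so we set $\eta_0=(1-\gamma)^3/(8\|\Phi\|_2^2)$.

We call $\Phi$ **safe** if $V^{\pi_k}\to V^*$ for every MDP, every $\theta_0$ and every $\eta\in(0,\eta_0]$.

Let $K=\Pi\Phi\Phi^\top\Pi$. We say that $\Phi$ has *full rank* if $K$ is invertible on $H$. Equivalently, every policy with positive probabilities can be represented. In this case let $M$ be the pseudo-inverse of $K$. It is symmetric and positive definite on $H$, and its rows lie in $H$. The key quantity is

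$$\Gamma=\min_{s,\ a\ne b}\Big\{-M_{sa,sb}-\frac12\sum_{j\ne s}\sum_{e=1}^A|M_{sa,je}|\Big\}.\tag{2}$$

**Example 2.1 (Tabular policy).** If $\Phi=I$, then $M=\Pi$ and $\Gamma=1/A$.

**Example 2.2 (State features).** Each state has a vector $x_s\in\mathbb R^d$, each action has its own weight vector, and $\phi_{sa}=x_s\otimes e_a$. This is a softmax output layer on a fixed representation. It has full rank exactly when the $x_s$ are linearly independent.

**Connection to Maximum Margin Classification.** A *labeling* $B$ assigns to each state a nonempty proper subset $B_s$ of the actions. We identify it with a set of state-action pairs. Define

$$\hat\theta_{\rm SVM}(B)=\arg\min\|\theta\|_2^2\quad\text{subject to }\langle\phi_{sb}-\phi_{sa},\theta\rangle\ge1\text{ for all }s,\ b\in B_s,\ a\notin B_s.$$

Define $\hat\theta_{\rm LS}(B)$ in the same way with equality constraints. For Example 2.2 with $A=2$, these are the two classifiers compared in [3]. We call $B$ *violating* if $M\mathbf 1_B$ has a positive entry outside $B$. The following lemma adapts the dual criterion of [7].

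**Lemma 2.3.** *For full-rank $\Phi$, the following are equivalent: (i) $\hat\theta_{\rm SVM}(B)=\hat\theta_{\rm LS}(B)$ for every labeling; (ii) no labeling is violating; (iii) $\Gamma\ge0$.*

## 3 Main Results

Our first theorem extends the tabular guarantee to all features with $\Gamma>0$.

**Theorem 3.1.** *Suppose that $\Phi$ has full rank and $\Gamma>0$. Then $\Phi$ is safe. More precisely, for every MDP, every $\theta_0$ and every $\eta\in(0,\eta_0]$, there is $C<\infty$ such that*

$$\|V^*-V^{\pi_k}\|_\infty\le C/k\qquad\text{for all }k\ge1.$$

*For fixed $\eta$, the convergence $V^{\pi_k}\to V^*$ is uniform over compact sets of MDPs and initializations.*

The constant $C$ depends on the instance. It can be exponentially large already for tabular policies [8].

**Necessity of the Condition.** We call a full-rank $\Phi$ *nondegenerate* if no block of $M\mathbf 1_B$ is the zero vector, for any labeling $B$.

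**Theorem 3.2.**

1. *If $\Phi$ does not have full rank, there is an MDP for which $\theta=0$ is a suboptimal stationary point.*
2. *If $\Phi$ is nondegenerate and $\Gamma<0$, there are an MDP and a state $s$ such that, for every $\eta>0$, some initialization gives $V^{\pi_k}(s)\to V^*(s)/2<V^*(s)$.*

Together, the two theorems decide almost every feature map.

**Corollary 3.3.** *For every $d$ and Lebesgue-almost every $\Phi\in\mathbb R^{nA\times d}$, the features are safe if and only if they have full rank and $\hat\theta_{\rm SVM}(B)=\hat\theta_{\rm LS}(B)$ for every labeling $B$.*

The second part of Theorem 3.2 may use tied actions and a special initialization. Discarding null sets of instances does not restore a worst-case guarantee, however. Each iterate depends continuously on the MDP and on $\theta_0$. So for every large $k$, a relatively open set of nearby instances still has $V^{\pi_k}(s)<\frac34V^*(s)$. The criterion therefore also decides whether a finite worst-case iteration bound exists.

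**Failure from the Uniform Policy.** For state features with enough actions, failure occurs from the standard initialization.

**Theorem 3.4.** *In Example 2.2, suppose that $\|x_1\|_2\ge\|x_2\|_2$ and $\varrho=|\langle x_1,x_2\rangle|/\|x_1\|_2^2\in(0,1)$. Let $\beta\in(0,1)$ and*

$$A\ge2+\frac{240}{\beta\varrho(1-\varrho)}.$$

*Then there is an MDP such that, from $\theta_0=0$ and for every $\eta>0$, we have $V^{\pi_k}(1)\le\beta V^*(1)<V^*(1)$ for all $k$.*

In this MDP, state 1 has a small positive start probability. Learning at state 2 suppresses the best action of state 1 forever.

**Implications for Specific Examples.** For linearly independent state features, let $X$ have rows $x_s$, and define

$$L=(XX^\top)^{-1},\qquad\Delta=\max_s\frac{\sum_{j\ne s}|L_{sj}|}{L_{ss}}.$$

Here no nondegeneracy assumption is needed.

**Corollary 3.5 (State features).**

1. *Linearly independent state features are safe if $(A-1)\Delta<1$, and unsafe if $(A-1)\Delta>1$.*
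2. *State features are safe for every $A$ if and only if they are nonzero and pairwise orthogonal. This remains true if only $\theta_0=0$ is considered.*

For example, the logits $z_{sa}=\theta_{sa}+\theta'_a$ add a shared bias to the table. Then $XX^\top=I+\mathbf 1\mathbf 1^\top$ and $\Delta=(n-1)/n$. This policy class is safe for $A=2$ and unsafe whenever $n,A\ge3$.

**Corollary 3.6 (Anisotropic sub-Gaussian features).** *Let $\Sigma=U\Lambda U^\top$ be an eigendecomposition of a positive definite matrix. Let $x_s=U\Lambda^{1/2}\xi_s$, where the $\xi_s$ are i.i.d. vectors with independent entries of mean zero, variance one and sub-Gaussian norm at most $\sigma$. There is an absolute constant $C$ such that, if*

$$\operatorname{tr}(\Sigma)\ge C\sigma^2A\max\{n^{3/2}\|\Sigma\|_2,\ n\|\Sigma\|_F\},$$

*then the features are safe with probability at least $1-n^{-2}$.*

This is the condition of [3] for centered data, multiplied by $A$. For $\Sigma=I$ its order is optimal, as the next result shows.

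**Corollary 3.7 (Sharp thresholds).** *Let $n\to\infty$, let $A=A(n)\ge2$ be arbitrary, and fix $\epsilon\in(0,1)$. Set*

$$d_*=\begin{cases}\dfrac2\pi\,n^2(A-1)^2&\text{for i.i.d. state features }x_s\sim N(0,I_d),\\[2mm]\dfrac1{2\pi}\,n^2A^2(A-1)^2&\text{for i.i.d. state-action features }\phi_{sa}\sim N(0,I_d).\end{cases}$$

*The probability that the features are safe tends to $1$ if $d\ge(1+\epsilon)d_*$, and to $0$ if $d\le(1-\epsilon)d_*$.*

The two models have full rank once $d\ge n$ and $d\ge n(A-1)$, respectively. Thus the convergence guarantee needs quadratically more dimensions than representation does.

**Remark 3.8.** The bandit condition of [9] asks that $\langle\phi_i-\phi_j,\phi_{a^*}-\phi_l\rangle\ge0$ whenever $a^*$ is optimal and $i$ is better than $j$ and $l$. Imposed for all rewards, it forces this inner product to vanish for any four distinct actions. For $A\ge4$ it then holds only on a null set, whereas $\Gamma>0$ is an open condition. On the other hand, [9, 10] allow low-dimensional features adapted to a given reward, which we do not study.

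## 4 Proof of the Main Results

This section proves Theorem 3.1. Lemmas 2.3 and 4.2 are proved in Appendix A, and the remaining results in Appendices B–D.

For a tabular policy, the logit of an action with positive advantage increases. This fails once parameters are shared. What survives from (1) is the identity

$$M(z_{k+1}-z_k)=\eta g_k.\tag{3}$$

We use the equivalence of the two classifiers to turn sign information about $Mz$ into information about $z$.

**Step 1. A Maximum Principle.**

**Lemma 4.1.** *Suppose that $\Gamma>0$. Let $y\in\mathbb R^{nA}$, and suppose that $\omega=\max_j\operatorname{osc}(y_j)$ is positive and attained at $s$. Then $(My)_{sa}>0$ at every maximizer $a$ of $y_s$, and $(My)_{sa}<0$ at every minimizer.*

*Proof.* Let $\bar y_j$ be the midpoint of the range of $y_j$. Since the rows of $M$ lie in $H$,

$$(My)_{sa}=\sum_{b\ne a}(-M_{sa,sb})(y_{sa}-y_{sb})+\sum_{j\ne s}\sum_eM_{sa,je}(y_{je}-\bar y_j).$$

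Let $a$ be a maximizer. All terms of the first sum are nonnegative, and a minimizer $b$ contributes $-M_{sa,sb}\,\omega$. In the second sum, $|y_{je}-\bar y_j|\le\omega/2$. Hence $(My)_{sa}\ge\Gamma\omega$. For minimizers, apply this to $-y$. ∎

**Step 2. Convergence to Some Value Function.** The next lemma does not use the sign of $\Gamma$.

**Lemma 4.2.** *Let $\Phi$ have full rank and let $\eta\le\eta_0$. Then $V^{\pi_k}$ converges to the value function $V^\infty$ of a deterministic policy. Let $D^\infty$ be its advantage. Put $\iota_{sa}=1$ if $D^\infty(s,a)\ne0$, and $\iota_{sa}=0$ otherwise. There is $C<\infty$ such that, for all $k\ge1$ and all $(s,a)$,*

$$\|V^{\pi_k}-V^\infty\|_\infty\le\frac Ck,\qquad k^{\iota_{sa}}\pi_k(a|s)\le C,\qquad|g_{k,sa}|\le\frac Ck\cdot k^{\iota_{sa}}\pi_k(a|s).$$

**Step 3. The Limit in Logarithmic Time.** Lemma 4.2 does not say how probability moves among tied actions. We avoid this question by rescaling. For a path $Z:[0,1]\to\mathbb R^{nA}$, define the gaps

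$$G_{sa}(\tau)=\max_bZ_{sb}(\tau)-Z_{sa}(\tau).$$

**Lemma 4.3.** *In the setting of Lemma 4.2, there is a Lipschitz path $Z$ with $Z(0)=0$ such that, for all $(s,a)$:*

1. *$G_{sa}(\tau)\ge\iota_{sa}\tau$ for all $\tau$.*
2. *If $\tau\in(0,1)$ and $G_{sa}(\tau)>\iota_{sa}\tau$, then $(MZ)_{sa}$ is constant near $\tau$.*
3. *If $D^\infty(s,a)>0$, then $(MZ)_{sa}$ is nondecreasing.*

*Proof.* Interpolate the $z_k$ linearly to obtain $z(t)$, and set $Z_R(\tau)=z(e^{R\tau})/R$. Lemma 4.2 gives $\|g_k\|_2=O(1/k)$, so the $Z_R$ are uniformly Lipschitz. Also $Z_R(0)\to0$. By the Arzelà–Ascoli theorem, $Z_R$ converges uniformly to some $Z$ along a sequence $R\to\infty$.

The quantity $-\log\pi_k(a|s)$ differs from $\max_bz_{k,sb}-z_{k,sa}$ by at most $\log A$. With $\tau_k=(\log k)/R$, it follows that

$$k^{\iota_{sa}}\pi_k(a|s)=\exp\big(-R\,[G_{sa}(\tau_k)-\iota_{sa}\tau_k+o(1)]\big),$$

uniformly in $1\le k\le e^R$. The left side is bounded, which gives the first claim.

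Under the hypothesis of the second claim, there are $\delta>0$ and an interval around $\tau$ such that, for large $R$, the left side is at most $e^{-\delta R}$ whenever $\tau_k$ lies in the interval. The sum of $|g_{k,sa}|$ over these $k$ is $O(Re^{-\delta R})$. The claim now follows from (3).

If $D^\infty(s,a)>0$, then $g_{k,sa}>0$ for all but finitely many $k$. The exceptional steps vanish after division by $R$, so (3) gives the third claim. ∎

*Proof of Theorem 3.1.* Take $Z$ from Lemma 4.3. At almost every $\tau\in(0,1)$, the path $Z$ and all the gaps are differentiable. Fix such a $\tau$, and put $y=Z'(\tau)$ and $\omega=\max_s\operatorname{osc}(y_s)$.

We first show that $\omega\le1$. If $(My)_{sa}\ne0$, then by Lemma 4.3 the nonnegative function $t\mapsto G_{sa}(t)-\iota_{sa}t$ vanishes at $\tau$. Its derivative there is zero, so $G_{sa}'(\tau)=\iota_{sa}$. If $\omega>0$, Lemma 4.1 lets us apply this to a maximizer $a$ and a minimizer $b$ in a block attaining $\omega$. Thus

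$$\omega=y_{sa}-y_{sb}=G_{sb}'(\tau)-G_{sa}'(\tau)=\iota_{sb}-\iota_{sa}\le1.$$

Now suppose that $D^\infty(s,p)>0$ for some pair $(s,p)$. Let $b$ maximize $Z_s(\tau)$. The nonnegative function $G_{sb}$ vanishes at $\tau$, so $G_{sb}'(\tau)=0$ and

$$G_{sp}'(\tau)=y_{sb}-y_{sp}\le\omega\le1.$$

If $G_{sp}'(\tau)=1$, then $s$ attains $\omega$ and $p$ minimizes $y_s$. Lemma 4.1 gives $(My)_{sp}<0$, contradicting the third claim of Lemma 4.3. Hence $G_{sp}'<1$ almost everywhere, and so $G_{sp}(1)<1$. This contradicts the first claim of Lemma 4.3.

Therefore $D^\infty\le0$. By the Bellman optimality criterion, $V^\infty=V^*$, and Lemma 4.2 gives the rate.

Finally, $\mu^\top(V^*-V^{\pi_k})$ is continuous in $(r,P,\mu,\theta_0)$ and decreases to zero as $k\to\infty$. Dini's theorem gives uniform convergence on compact sets. On such sets $\min_s\mu(s)$ is bounded below, so the convergence is uniform at every state. ∎

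## 5 Conclusion and Future Work

Outside a null set of features, log-linear policy gradient solves every MDP exactly when the features have full rank and margin maximization agrees with interpolation for every labeling. The guarantee tolerates small correlations between states, but the tolerance decreases like $1/A$.

We have not decided the boundary case $\Gamma=0$, or degenerate features outside Example 2.2. Our results also assume exact gradients, and it would be useful to know whether the same criterion governs sampled gradients.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

[3] Y. Cao, Q. Gu, M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.

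[4] Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

[5] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Annals of Applied Probability*, 1995.

[6] J. Duan, C. Soussen, D. Brie, J. Idier, Y.-P. Wang. A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of L1 norm penalized least-square problem. arXiv:1104.3792, 2011.

[7] D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

[8] G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

[9] M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: the case of multi-armed bandits. arXiv:2505.03155, 2025.

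[10] J. Mei, B. Dai, A. Agarwal, M. Ghavamzadeh, C. Szepesvári, D. Schuurmans. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS*, 2023.

[11] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[13] V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *JMLR*, 2021.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

[15] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[16] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.

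[17] B. Vasudeva, P. Deora, C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024.

[18] K. Wang, V. Muthukumar, C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. *NeurIPS*, 2021.

## A Completing the Proof of Theorem 3.1

### A.1 Proof of Lemma 2.3

The equality constraints say that $\Pi\Phi\theta=\Pi\mathbf 1_B$. Hence $\hat\theta_{\rm LS}(B)=\Phi^\top c$, where $c=M\mathbf 1_B$. Since $\Phi^\top$ is injective on $H$, the KKT conditions show that this vector equals $\hat\theta_{\rm SVM}(B)$ exactly when

$$c=\sum_s\sum_{b\in B_s,\ a\notin B_s}\lambda_{sba}(e_{sb}-e_{sa})\quad\text{for some }\lambda\ge0.$$

Such a representation requires $c\ge0$ on $B$ and $c\le0$ outside $B$. These signs also suffice: take $\lambda_{sba}=c_{sb}|c_{sa}|/\sum_{e\in B_s}c_{se}$, or zero if $c_s=0$. Since $M\mathbf 1_{B^c}=-M\mathbf 1_B$, conditions (i) and (ii) are equivalent.

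For $j\ne s$, the maximum of $\sum_{e\in B_j}M_{sa,je}$ over nonempty proper sets $B_j$ is $\frac12\sum_e|M_{sa,je}|$. Take $(s,a,b)$ attaining the minimum in (2), let $B_s=\{b\}$, and choose maximizing sets $B_j$. Then $(M\mathbf 1_B)_{sa}=-\Gamma$, so (ii) implies (iii).

If $\Gamma\ge0$, then $M_{sa,sb}\le0$ whenever $a\ne b$. For any labeling and any $a\notin B_s$, keeping a single $b\in B_s$ in the sum gives $(M\mathbf 1_B)_{sa}\le-\Gamma\le0$. Thus (iii) implies (ii). ∎

### A.2 Proof of Lemma 4.2

The constants $c,C>0$ may depend on the instance and change from line to line. Smoothness and full rank give

$$J(\theta_{k+1})-J(\theta_k)\ge\frac\eta2\|\Phi^\top g_k\|_2^2\ge c\|g_k\|_2^2.\tag{4}$$

Since $J$ is bounded, $g_k\to0$. Every limit point $\pi$ of $(\pi_k)$ therefore satisfies $\pi(a|s)D^\pi(s,a)=0$ for all $(s,a)$. Hence $V^\pi$ solves the Bellman equation of any deterministic policy supported in $\pi$. The bounded sequence $V^{\pi_k}$ thus has finitely many limit points. Its increments tend to zero, so it converges to one of them, $V^\infty$.

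Let $\rho_k=\sum_{s,a}\iota_{sa}\pi_k(a|s)$. For a policy $\pi$ with transition matrix $P^\pi$, the Bellman equation gives

$$V^\pi-V^\infty=(I-\gamma P^\pi)^{-1}\Big(\sum_a\pi(a|s)D^\infty(s,a)\Big)_s.\tag{5}$$

Consequently,

$$\|V^{\pi_k}-V^\infty\|_\infty+\|D^{\pi_k}-D^\infty\|_\infty\le C\rho_k.\tag{6}$$

If $\iota=0$, then $g_k=0$ and there is nothing more to prove. Otherwise $\rho_k>0$ for all $k$. By (6), $\|g_k\|_2\le C\rho_k$. Since $D^{\pi_k}\to D^\infty$ and $\nu^{\pi_k}\ge\mu$, we also have $\|g_k\|_2\ge c\rho_k$ for large $k$. In particular, $\rho_k\to0$.

One step changes each log-probability by at most $C\rho_k$, so $\rho_k-\rho_{k+1}\le C\rho_k^2$. Put $\ell_k=\mu^\top V^\infty-J(\theta_k)$. By (4) and (6), for large $k$,

$$\rho_k\le C\sum_{i\ge k}\rho_i^2\le C\ell_k,\qquad\ell_k\le C\rho_k.$$

Using (4) again, $\ell_{k+1}\le\ell_k-c\ell_k^2$, and so $1/\ell_{k+1}\ge1/\ell_k+c$. Therefore $\rho_k\le C/k$. The three bounds follow from this, (6) and the formula for $g_k$. ∎

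## B Proof of Theorem 3.2

If $\Phi$ does not have full rank, choose a nonzero $c\in H$ with $\Phi^\top c=0$ and $\|c\|_\infty\le1/2$. Make every state absorbing, let $\mu$ be uniform, and let $r=1/2+c$. At $\theta=0$ the vector $g$ is proportional to $c$, so the gradient vanishes. The uniform policy is suboptimal because $c\ne0$. This proves the first part.

For the second part, we build a trajectory that follows the interpolator of a violating labeling.

### B.1 A Convergent Solution of a Recursion

The following lemma is a version of the classical Lyapunov–Perron argument.

**Lemma B.1.** *Let $T$ be a linear map on a finite-dimensional space. Let $R_t$ be continuous maps with $\|R_t(v)\|\le C(\|v\|^2+1/t)$ for $\|v\|\le1$. For some $t_0$, the recursion*

$$v_{t+1}=v_t+t^{-1}\big(Tv_t+R_t(v_t)\big),\qquad t\ge t_0,$$

*has a solution that tends to zero.*

*Proof.* Choose $\kappa\in(0,1)$ so that $\tilde T=T+\kappa I$ has no eigenvalue on the imaginary axis. For $w_t=t^\kappa v_t$, the recursion becomes

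$$w_{t+1}=w_t+t^{-1}\big(\tilde Tw_t+\tilde R_t(w_t)\big),$$

where $\tilde R_t=O(t^{-\kappa}+t^{\kappa-1})$ on bounded sets. It suffices to find a bounded solution.

Split $w=w^-+w^+$ according to the signs of the real parts of the eigenvalues of $\tilde T$. The Lyapunov equation provides Euclidean norms on the two subspaces and $\alpha>0$ such that, for large $t$,

$$\|I+\tilde T_-/t\|\le1-\alpha/t,\qquad\|(I+\tilde T_+/t)^{-1}\|\le1-\alpha/t.$$

Let $\mathcal W$ be the set of sequences $(w_t)_{t\ge t_0}$ with $\|w_t^\pm\|\le1$. Take $t_0$ so large that $\|\tilde R_t^\pm(w_t)\|\le\alpha$ on $\mathcal W$. Define $\Psi$ by $(\Psi w)^-_{t_0}=0$ and

$$(\Psi w)^-_{t+1}=(I+\tilde T_-/t)w_t^-+\tilde R_t^-(w_t)/t,$$
$$(\Psi w)^+_t=(I+\tilde T_+/t)^{-1}\big(w^+_{t+1}-\tilde R_t^+(w_t)/t\big).$$

The bounds above give $\Psi(\mathcal W)\subseteq\mathcal W$. In the product topology, the convex set $\mathcal W$ is compact and $\Psi$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which solves the recursion. ∎

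### B.2 From a Labeling to an MDP

Let $B$ be a labeling and $c=M\mathbf 1_B$. Let $S_+$ be the set of states $j$ with $c_{je}>0$ for all $e\in B_j$. Define a labeling $B'\subseteq B$ by

$$B'_j=B_j\ \text{ for }j\in S_+,\qquad B'_j=\{e\in B_j:c_{je}\le0\}\ \text{ for }j\notin S_+.$$

**Lemma B.2.** *If $\Phi$ has full rank, $B$ is violating and $\mathbf 1_{B'}^\top c>0$, then the conclusion of Theorem 3.2(2) holds.*

*Proof.* **Transitions.** Write $c(B_j)=\sum_{e\in B_j}c_{je}$. The hypothesis says that

$$C_+:=\sum_{i\in S_+}c(B_i)\ >\ C_-:=\sum_{j\notin S_+}\sum_{e\in B'_j}|c_{je}|.$$

In particular $S_+\ne\emptyset$. Let $\lambda_i=c(B_i)/C_+$ for $i\in S_+$. In state $j$, action $e$ jumps to a state drawn from $\lambda$ with probability $q_{je}$, and otherwise stays at $j$. Set $q_{je}=0$ outside $B$. For a small $\epsilon\in(0,\gamma)$, define $q_{je}$ and auxiliary weights $m_{je}>0$ on $B$ as follows.

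| Case | $q_{je}$ | $m_{je}$ |
|---|---|---|
| $j\in S_+$ | $0$ | $c_{je}/(1-\gamma)$ |
| $j\notin S_+$, $c_{je}>0$ | $0$ | $c_{je}/((1-\gamma)\epsilon)$ |
| $j\notin S_+$, $c_{je}=0$ | $\epsilon(1-\gamma)/(\gamma(1-\epsilon))$ | $1$ |
| $j\notin S_+$, $c_{je}<0$ | $1$ | $-c_{je}/(\gamma-\epsilon)$ |

Put $\delta_j=1$ on $S_+$ and $\delta_j=\epsilon$ elsewhere. In each of the four cases,

$$m_{je}\Big(\delta_j-\gamma\sum_iP(i|j,e)\delta_i\Big)=c_{je}\qquad\text{for }(j,e)\in B.\tag{7}$$

**Start distribution.** Define

$$\nu(j)=\sum_{e\in B_j}m_{je},\qquad\bar\pi(e|j)=\frac{m_{je}}{\nu(j)}\ \text{ on }B,\qquad\mu(i)=\nu(i)-\gamma\sum_{(j,e)\in B}m_{je}P(i|j,e).$$

A state $i\notin S_+$ can be entered only from itself, so $\mu(i)\ge(1-\gamma)\nu(i)>0$. For $i\in S_+$,

$$\mu(i)=\lambda_i\Big(C_+-\gamma\sum_{(j,e)\in B}m_{je}q_{je}\Big)\to\lambda_i(C_+-C_-)>0\qquad\text{as }\epsilon\to0.$$

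Fix $\epsilon$ so that $\mu>0$. Divide $m$, $\nu$ and $\mu$ by $\sum_i\mu(i)$, and multiply $\delta$ by the same number. Then (7) still holds and $\mu$ is a distribution. Since $\nu=\mu+\gamma(P^{\bar\pi})^\top\nu$, we have $\nu=\nu^{\bar\pi}$.

**Rewards.** Let $r=\frac12$ on $B$, and $r(j,a)=\frac12+\frac12\operatorname{sign}(c_{ja})$ outside $B$. Every policy supported in $B$ has the constant value $\bar V=1/(2(1-\gamma))$ and the advantage $r-\frac12$. A violating entry $(s,p)$ is a self-loop with reward 1, so $V^*(s)=2\bar V$.

**Gradient.** Let $g(\xi,u)$ be the vector in (1) for the policy proportional to $e^{u_{ja}}$ on $B$ and to $\xi e^{u_{ja}}$ outside $B$. It is smooth near $\xi=0$, and $g(0,u)=0$. Hence

$$g(\xi,u)=\xi f(u)+O(\xi^2),$$

locally uniformly in $u$, for a smooth $f$. Choose $u^*$ with $e^{u^*_{ja}}=\bar\pi(a|j)$ on $B$ and $e^{u^*_{ja}}=2|c_{ja}|/\nu(j)$ outside $B$. For pairs outside $B$ with $c_{ja}=0$, take $u^*_{ja}=0$ instead.

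We claim that $f(u^*)=c$. Outside $B$,

$$f(u^*)_{ja}=\nu(j)e^{u^*_{ja}}\cdot\tfrac12\operatorname{sign}(c_{ja})=c_{ja}.$$

At $u=u^*$, identity (5) with $\bar V$ in place of $V^\infty$ shows that the value function is $\bar V\mathbf 1-\xi\delta'+O(\xi^2)$, where

$$\big((I-\gamma P^{\bar\pi})\delta'\big)_j=-\sum_{a\notin B_j}\frac{c_{ja}}{\nu(j)}=\frac{c(B_j)}{\nu(j)}.$$

Summing (7) over $e\in B_j$ shows that $\delta$ solves the same system, so $\delta'=\delta$. The advantage of $(j,e)\in B$ is therefore $\xi\big(\delta_j-\gamma\sum_iP(i|j,e)\delta_i\big)+O(\xi^2)$. Now (7) gives $f(u^*)_{je}=c_{je}$, which proves the claim.

**Trajectory.** Index the iterates by $t\ge t_0$, and write

$$\Pi z_t=\Pi\big(\log(\eta t)\mathbf 1_B+u^*\big)+v_t,\qquad v_t\in H.$$

These logits correspond to $\xi=1/(\eta t)$ and $u=u^*+v_t$. The update $\Pi z_{t+1}=\Pi z_t+\eta Kg_t$ becomes

$$v_{t+1}=v_t+t^{-1}\big(Kf(u^*+v_t)-\Pi\mathbf 1_B\big)+O(t^{-2}).$$

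Since $Kf(u^*)=KM\mathbf 1_B=\Pi\mathbf 1_B$, Lemma B.1 gives a solution with $v_t\to0$. By full rank, some initial parameter produces its starting logits $\Pi z_{t_0}$. Along this trajectory the policy tends to $\bar\pi$, and the value at $s$ tends to $\bar V=V^*(s)/2$. ∎

### B.3 Choosing the Labeling

Suppose that $\Phi$ is nondegenerate and $\Gamma<0$. By Lemma 2.3, a violating labeling exists. Choose one, $B$, with the fewest pairs, and let $(s,p)$ be a violating entry.

We first show that $|B_s|=1$. Suppose otherwise, and take $b\in B_s$. If $M_{sp,sb}\le0$, deleting $b$ leaves a smaller violating labeling. If $M_{sp,sb}>0$, choose $\{b\}$ at $s$, and at each $j\ne s$ choose one action $e$ with $M_{sp,je}\ge0$. This is also a smaller violating labeling. Both cases contradict minimality.

It remains to check that $\mathbf 1_{B'}^\top M\mathbf 1_B>0$. If $B'=B$, this holds because $M$ is positive definite on $H$. Otherwise $B'$ is not violating, by minimality. So $c'=M\mathbf 1_{B'}$ is nonpositive outside $B'$, and in particular outside $B$. By the symmetry of $M$,

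$$\mathbf 1_{B'}^\top M\mathbf 1_B=\mathbf 1_B^\top c'=-\sum_{(j,a)\notin B}c'_{ja}\ge0.$$

Equality would force $c'$ to vanish outside $B$. Since $|B_s|=1$ and $c'\in H$, this would give $c'_s=0$, contrary to nondegeneracy. Lemma B.2 completes the proof. ∎

## C Proof of Theorem 3.4

By rescaling $\eta$, we may assume that $\|x_1\|_2=1$. Let $\sigma=\operatorname{sign}\langle x_1,x_2\rangle$, $m=A-2$ and $\Lambda=5/(1-\varrho)$. Then $m\ge48\Lambda/(\beta\varrho)$.

Make all states absorbing, and single out two actions $p$ and $b$.

- At state 1, action $p$ has reward 1, action $b$ has reward $\beta$, and the others have reward 0.
- At state 2, let $r(2,a)=(1+\sigma)/2-\sigma\mathbf 1\{a=p\}$.
- All other states have zero reward, and so contribute no gradient.

Let $\mu(1)=\epsilon\mu(2)$, where

$$\bar w=\frac{2\log m}\varrho,\qquad\epsilon=\min\Big\{\frac1{2A^2},\ \frac{\varrho\,e^{-(\Lambda+3)\bar w}}{16A}\Big\}.$$

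The remaining $m$ actions stay symmetric throughout training, and we write $o$ for any one of them. We write $\pi_p,\pi_b,\pi_o$ for the probabilities at state 1, and $\bar r=\pi_p+\beta\pi_b$ for its mean reward.

Put $h=\eta\mu(2)/(1-\gamma)$. Define $u,v,w$ to start at zero, with increments

$$\partial u=\epsilon h\,\pi_p(1-\bar r),\qquad\partial v=\epsilon h\,\pi_b(\beta-\bar r),\qquad\partial w=h\,\pi(p|2)\big(1-\pi(p|2)\big).$$

In the coordinates $(p,b,o)$, the accumulated vectors $\eta\sum_{i<k}g_i$ at states 1 and 2 are

$$c_1=\big(u,\ v,\ -(u+v)/m\big),\qquad c_2=\sigma(-w,\ w_b,\ w_o),$$

where $w_b,w_o\ge0$ and $w_b+mw_o=w$. The logits at these states are $z_1=c_1+\sigma\varrho c_2$ and $z_2=\sigma\varrho c_1+\|x_2\|_2^2c_2$.

We prove by induction that

$$0\le u\le\varrho w/4,\qquad0\le v\le\Lambda w.\tag{8}$$

This holds initially. Suppose that it holds up to step $k$. Then $(u+v)/m\le\varrho w/4$, and so

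$$z_{1p}\le-\tfrac34\varrho w\le z_{1o}\le w,\qquad z_{1b}\ge v,\qquad\operatorname{osc}(z_2)\le\varrho v+3w.$$

In particular $\pi_p\le\pi_o$. Since $\beta-\bar r=\beta m\pi_o-(1-\beta)\pi_p$ and $\beta m\ge2$, we obtain $\bar r\le\beta$ and

$$\tfrac12\epsilon h\beta m\,\pi_b\pi_o\le\partial v\le\epsilon hA\,e^{w-v},\qquad\partial w\ge\frac h{2A}e^{-\varrho v-3w}.\tag{9}$$

For the last bound we used $\pi(p|2)(1-\pi(p|2))\ge\frac12\min_a\pi(a|2)$.

*The bound on $v$.* If $v\ge4w/(1-\varrho)$, then (9) gives $\partial v\le2\epsilon A^2\,\partial w\le\partial w$. Otherwise, use $\partial v\le\epsilon h\le h/(2A)\le w_{k+1}$, which holds because the first increment of $w$ is at least $h/(2A)$. In both cases $v_{k+1}\le\Lambda w_{k+1}$.

*The bound on $u$.* If $w<\bar w$, then (9) and the choice of $\epsilon$ give $\partial u\le\epsilon h\le\varrho\,\partial w/8$. If $w\ge\bar w$, then $\pi_p/\pi_b\le e^{-3\varrho w/4}\le1/m$, and hence

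$$\pi_p=\pi_p\pi_b+\pi_p(\pi_p+m\pi_o)\le3\pi_b\pi_o.$$

In this case (9) gives $\partial u\le6\,\partial v/(\beta m)$. Summing over all steps up to $k$,

$$u_{k+1}\le\frac\varrho8w_{k+1}+\frac{6\Lambda}{\beta m}w_{k+1}\le\frac\varrho4w_{k+1}.$$

This proves (8), and so $\bar r\le\beta$ at every step. Since $V^{\pi_k}(1)=\bar r/(1-\gamma)$ and $V^*(1)=1/(1-\gamma)$, the theorem follows. ∎

## D Proof of Corollaries

### D.1 Proof of Corollary 3.3

If $d<n(A-1)$, no $\Phi$ has full rank, and Theorem 3.2 applies. Otherwise almost every $\Phi$ has full rank. Each entry of $M\mathbf 1_B$ is a rational function of $\Phi$, and it is nonzero when $K=\Pi$. So for almost every $\Phi$, none of these finitely many entries vanishes. Such a $\Phi$ is nondegenerate. It also has $\Gamma\ne0$, because $-\Gamma$ is one of these entries by Appendix A.1. Now apply Lemma 2.3 and Theorems 3.1 and 3.2. ∎

### D.2 Proof of Corollary 3.5

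Here $M=L\otimes(I-\mathbf 1\mathbf 1^\top/A)$, so

$$\Gamma=\frac1A\min_s\Big\{L_{ss}-(A-1)\sum_{j\ne s}|L_{sj}|\Big\}.$$

If $(A-1)\Delta<1$, Theorem 3.1 applies. Suppose that $(A-1)\Delta>1$. We verify the hypotheses of Lemma B.2 directly.

Let $s$ attain $\Delta$. Define $y\in\{\pm1\}^n$ by $y_s=1$ and $y_j=-\operatorname{sign}(L_{sj})$ for $j\ne s$, using a common value $\varsigma\in\{\pm1\}$ wherever $L_{sj}=0$. Fix an action $p$. Let $B_j=\{p\}$ if $y_j=-1$, and let $B_j$ be the complement of $\{p\}$ if $y_j=1$.

*Case 1: $\Delta>1$.* We have $c_j=-(Ly)_j(e_p-\mathbf 1/A)$ and $(Ly)_s<0$, so $c_{sp}>0$. Each $c_j$ is constant on $B_j$. Hence $B'=B$ and $\mathbf 1_{B'}^\top c>0$.

*Case 2: $\Delta\le1$.* Then $A\ge3$, and $y_j(Ly)_j\ge0$ for all $j$. Replace $B_s$ by $\{b\}$ for some $b\ne p$. For every state $j$ and every action $o\notin\{p,b\}$,

$$Ac_{jp}=-(A-1)(Ly)_j+(A-2)L_{js},\quad Ac_{jb}=(Ly)_j+(A-2)L_{js},\quad Ac_{jo}=(Ly)_j-2L_{js}.$$

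In particular, $Ac_{sp}=((A-1)\Delta-1)L_{ss}>0$. For $j\ne s$, an entry of $c_j$ on $B_j$ can be negative only if it is $c_{jb}$ and $L_{js}<0$. Let $S$ consist of $s$ and the states that have such a negative entry. Then $y=1$ on $S$, and

$$A\,\mathbf 1_{B'}^\top c\ge A\sum_{j\in S}c_{jb}=\mathbf 1_S^\top Ly+(A-2)\mathbf 1_S^\top Le_s.$$

Both terms are nonnegative because $\Delta\le1$. Suppose that both vanish for both choices of $\varsigma$. The second term forces $S=\{j:L_{sj}\ne0\}$, so the two sign vectors are $\mathbf 1_S\pm\mathbf 1_{S^c}$. Adding the two first terms gives $\mathbf 1_S^\top L\mathbf 1_S=0$, which is impossible. So Lemma B.2 applies for one choice of $\varsigma$.

For the second statement, nonzero orthogonal features have $\Delta=0$. Linearly dependent features fail from $\theta_0=0$ by Theorem 3.2(1). Independent features that are not orthogonal fail from $\theta_0=0$ for large $A$ by Theorem 3.4. ∎

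### D.3 Proof of Corollary 3.6

Let $\tau=\operatorname{tr}(\Sigma)$. The eigenvalue concentration lemma in [3, Appendix A] states that, with probability at least $1-n^{-2}$,

$$\|XX^\top-\tau I\|_2\le\varepsilon:=C_0\sigma^2\big(n\|\Sigma\|_2+\sqrt n\|\Sigma\|_F\big),$$

where $C_0$ is absolute. For large $C$, our hypothesis gives $\tau\ge A\sqrt n\,\varepsilon$. We now use the polarization argument of [3]. For every unit vector $y\perp e_s$,

$$e_s^\top Ly=\tfrac14(e_s+y)^\top L(e_s+y)-\tfrac14(e_s-y)^\top L(e_s-y)\le\frac\varepsilon{\tau^2-\varepsilon^2}.$$

Choose $y$ proportional to the signs of the off-diagonal entries of row $s$, and use $L_{ss}\ge1/(\tau+\varepsilon)$. This gives

$$\Delta\le\frac{\sqrt{n-1}\,\varepsilon}{\tau-\varepsilon}<\frac1{A-1},$$

and Corollary 3.5 applies. ∎

### D.4 Proof of Corollary 3.7

We use a standard fact about Wishart matrices. Let $W=YY^\top$, where $Y$ is an $N\times d$ standard Gaussian matrix and $d\ge N\ge2$. For a fixed unit vector $f$,

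$$\frac{W^{-1}f}{f^\top W^{-1}f}\ \overset{d}{=}\ f+\frac\zeta\chi,\tag{10}$$

where $\zeta$ is standard Gaussian on $f^\perp$ and $\chi^2\sim\chi^2_{d-N+2}$ is independent of it.

To see this, rotate $f$ to $e_1$, and let $W_2$ be $W$ without its first row and column. By block inversion, the last $N-1$ coordinates on the left have conditional law $N(0,W_2^{-1})$. Their unconditional law is rotation invariant. Their squared norm is distributed as $\zeta^\top W_2^{-1}\zeta$, which has the law of $\|\zeta\|_2^2/\chi^2$ by [12, Theorem 3.2.12].

*State features.* Apply (10) with $N=n$ and $f=e_s$. The condition for row $s$ in Corollary 3.5 becomes

$$\chi>F:=(A-1)\|\zeta\|_1.$$

We have $\mathbb EF=(1+o(1))\sqrt{d_*}$. By Gaussian concentration, a fixed relative deviation of $F$ has probability $e^{-\Omega(n)}$. There are $n$ rows.

*State-action features.* On $H$, the matrix $K$ is Wishart with $N=n(A-1)$. Take $f=\Pi e_{sa}/\sqrt{1-1/A}$, so that $f_{sb}=-1/\sqrt{A(A-1)}$ for $b\ne a$. The positive factor $f^\top W^{-1}f$ does not affect signs. So positivity in (2) for row $(s,a)$ becomes

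$$\chi>F:=\sqrt{A(A-1)}\Big(\max_{b\ne a}\zeta_{sb}+\frac12\sum_{j\ne s}\|\zeta_j\|_1\Big).$$

The maximum has expectation between $0$ and $\sqrt{2\log A}$. For $j\ne s$, each $\zeta_{je}$ has variance $1-1/A$, so the second term has expectation $(n-1)\sqrt{A(A-1)/(2\pi)}$. Again $\mathbb EF=(1+o(1))\sqrt{d_*}$. The expression in parentheses is $(1+\sqrt{nA})$-Lipschitz in $\zeta$, so a fixed relative deviation has probability $e^{-\Omega(nA)}$. There are $nA$ rows.

In both models $N=o(d_*)$. If $d\ge(1+\epsilon)d_*$, then $\chi^2\ge(1+\epsilon/2)d_*$ except with probability $e^{-\Omega(d_*)}$. A union bound over the rows gives $\Gamma>0$ with probability tending to one, and Theorem 3.1 applies.

If $N\le d\le(1-\epsilon)d_*$, then $\chi^2\le(1-\epsilon/2)d_*$ with probability tending to one, so a single row gives $\Gamma<0$. We then apply Corollary 3.5 in the first model and Theorem 3.2(2) in the second, where nondegeneracy holds almost surely by Appendix D.1. If $d<N$, Theorem 3.2(1) applies. ∎
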